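# Lookahead without Tree Search: The Sample Complexity of Linear Lookahead Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent with lookahead ($h$-PMD) scales to large state spaces when the $h$-step lookahead action values of all policies are approximately linear in $d$ features. This assumption interpolates between $Q^\pi$-realizability, which is tractable, and $Q^\star$-realizability, which is not. The known guarantee uses sampled search trees whose size grows like $(A/\epsilon^2)^h$, where $A$ is the number of actions.

We determine the query complexity of this problem up to one factor of $A$ and a polynomial of fixed degree. Uniform random walks, one-step resampling and linear programming find an $\epsilon$-optimal policy with $\tilde O\big(A^h\,\mathrm{poly}(d,\frac1{1-\gamma},\frac1\epsilon)\big)$ queries. The algorithm builds no search tree and only resets to states it has already seen. Conversely, $\Omega(A^{h-1})$ queries are necessary, even with a generative model. Without resets, $\exp(\Omega(A^{h-1}/h))$ samples are necessary on problems that our algorithm solves with $A^{O(h)}$ queries. The upper bound follows from a structural theorem: any set of state-action pairs that a random walk rarely visits can be avoided by a near-optimal policy.

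## 1 Introduction

Lookahead improves a policy by optimizing over several steps before consulting a value function. Protopapas and Barakat [1] combined it with policy mirror descent and proved that the resulting algorithm, $h$-PMD, converges at rate $\gamma^h$, as policy iteration with lookahead does [2]. For large state spaces they introduced a new assumption: the lookahead value $Q_h^\pi$ of every policy $\pi$ is close to a linear function of given features. We call it *lookahead realizability*.

For $h=1$ this is $Q^\pi$-realizability. Polynomially many samples then suffice with a simulator [3, 4, 5] and, in finite horizon, even without one [6]. As $h\to\infty$ it becomes $Q^\star$-realizability, under which exponentially many samples are needed [7, 8]. The depth $h$ thus connects the easy and hard cases of linear reinforcement learning (RL).

The cost in between was not known. The analysis in [1] estimates $Q_h^\pi$ by nested Monte Carlo sampling, and gives a polynomial in the horizon and accuracy whose degree grows with $h$. We ask how much of this cost is forced by the problem, and whether tree search, or a simulator at all, is needed. Our contributions are the following.

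- We prove that lookahead realizability implies a coverage property (Theorem 4.1). If the uniform random walk from a core set rarely visits a set of state-action pairs, then some near-optimal policy also rarely visits it. The depth enters only through one factor $A^h$.
- We derive an algorithm that uses $\tilde O(A^h\,\mathrm{poly}(d,\frac1{1-\gamma},\frac1\epsilon))$ queries, with a polynomial of absolute degree (Theorem 4.2). It never estimates a lookahead value, and $h$ affects only its sample sizes.
- We show that $\Omega(A^{h-1})$ queries are necessary with a generative model (Theorem 5.1(a)). The base of the exponential in $h$ is therefore exactly $A$.
- We show that online RL needs $\exp(\Omega(A^{h-1}/h))$ samples (Theorem 5.1(b)). In particular, the polynomial online guarantee for $h=1$ already fails at $h=2$.

## 2 Preliminaries

**Markov decision process (MDP).** We consider a finite state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. We set $H=1/(1-\gamma)$ and write $z=(s,a)$ for state-action pairs. The set of stationary randomized policies is $\Pi$, and $u\in\Pi$ is the uniform policy. The value functions $V^\pi,Q^\pi,V^\star,Q^\star$ take values in $[0,H]$. A policy is $\epsilon$-optimal if $V^\star(s_0)-V^\pi(s_0)\le\epsilon$.

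**Bellman operators.** For $V\in\mathbb R^{\mathcal S}$ let $JV=r+\gamma PV$, a function of pairs. Let $(M^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $P^\pi=M^\pi P$. The operators $\mathcal T^\pi V=M^\pi JV$ and $(\mathcal TV)(s)=\max_a JV(s,a)$ are monotone $\gamma$-contractions in the maximum norm.

**Hitting probabilities.** Let $\mathbb E_z^\pi$ denote expectation over the trajectory $(z_t)_{t\ge0}$ that starts at $z_0=z$ and then follows $\pi$. For a set $B$ of pairs, define
$$\tau_B=\min\{t\ge0:z_t\in B\},\qquad \chi_B^\pi(z)=\mathbb E_z^\pi[\gamma^{\tau_B}],$$
with $\gamma^\infty=0$.

**Access models.** A query at $z$ returns $r(z)$, a sample $s'\sim P(\cdot|z)$, and the features of all actions at $s'$.

- With a *generative model*, any pair may be queried and all features are known.
- With *local access*, only pairs at $s_0$ or at previously returned states may be queried.
- With *online access*, each query is made at the most recently returned state or at $s_0$.

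The notation $\tilde O$ hides powers of the logarithms of $A^h$ and the other parameters. These powers are absolute constants.

## 3 A Refresher on $h$-PMD and Lookahead Realizability

The lookahead action value of a policy is $Q_h^\pi=J\mathcal T^{h-1}V^\pi$. Each iteration of $h$-PMD takes a mirror ascent step along an estimate of this function. We are given features $\psi(z)\in\mathbb R^d$ with $\|\psi(z)\|_2\le1$, and we write $f_\theta(z)=\psi(z)^\top\theta$.

**Assumption 3.1 (Lookahead realizability).** For each $\pi\in\Pi$ there is $\theta$ with $\|\theta\|_2\le R$ and $\|Q_h^\pi-f_\theta\|_\infty\le\epsilon_{\rm FA}$.

This is Assumption 6.2 of [1] with norm bounds added. The bounds cost nothing in the setting of [1], where the features are known and have full rank. There the Kiefer–Wolfowitz theorem [9] gives a distribution over pairs whose second moment matrix $\Sigma$ satisfies $\psi(z)^\top\Sigma^{-1}\psi(z)\le d$ for all $z$. The features $(d\Sigma)^{-1/2}\psi$ then satisfy the bounds with $R=\sqrt d(H+\epsilon_{\rm FA})$.

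An optimal policy has $Q_h^\pi=Q^\star$, so the assumption implies $Q^\star$-realizability. Conversely, $\|Q_h^\pi-Q^\star\|_\infty\le\gamma^hH$, so the two assumptions nearly coincide for large $h$.

In [1, Section 6], $Q_h^\pi$ is estimated on a small set of pairs and extended by least squares. Each estimate expands a tree of depth $h$, with order $\epsilon^{-2}$ or more samples for each action at each node. This is the source of the factor $\epsilon^{-2h}$.

## 4 Planning without Tree Search

### 4.1 Near-Optimal Policies Avoid Rarely Visited Sets

If $f\ge J(\max_af)$ at every pair, then $f\ge Q^\star$. For an approximate version of this conclusion, it suffices that the inequality hold along the trajectories of one near-optimal policy. Random walks can certify it only outside a set that they rarely visit. In a general MDP, every good policy may have to pass through that set. Our first theorem rules this out under lookahead realizability.

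**Theorem 4.1 (Avoidance).** *Let $\mathcal C$ and $B$ be sets of pairs, and let $\Gamma\ge1$, $e\ge0$ and $\eta\in(0,1)$. Suppose that*

1. *for all $\pi,\pi'\in\Pi$ and $z\notin B$,*
$$|Q_h^\pi(z)-Q_h^{\pi'}(z)|\le\Gamma\max_{z'\in\mathcal C}|Q_h^\pi(z')-Q_h^{\pi'}(z')|+e;$$
2. *$\chi_B^u(z)\le\eta^2/(\Gamma A^h)$ for all $z\in\mathcal C$.*

*Then there is $\pi^\circ\in\Pi$ such that, for all $z\in\mathcal C$ and all integers $K\ge1$,*
$$\chi_B^{\pi^\circ}(z)\le H\eta,\qquad Q^\star(z)-Q^{\pi^\circ}(z)\le KH(3H\eta+e)+\gamma^KH.$$

The proof is in Appendix A.2. The policy $\pi^\circ$ acts uniformly at the states from which a random walk can easily reach $B$, and optimizes elsewhere. To bound its loss, we restore control at those states one decision at a time. An optimal stopping problem turns each restoration into a comparison between two stationary policies. Their lookahead values are close on $\mathcal C$ by condition 2, and hence outside $B$ by condition 1. The resulting errors add up, so the factor $\Gamma$ is never compounded.

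### 4.2 The Algorithm

We maintain a core set $\mathcal C$ as in [4]. Let $\Lambda=\lambda I+\sum_{z\in\mathcal C}\psi(z)\psi(z)^\top$, and call $z$ *covered* if $\psi(z)^\top\Lambda^{-1}\psi(z)\le1$. Write $V_\theta(s)=\max\{0,\max_af_\theta(s,a)\}$.

**Algorithm 1.** The inputs are an accuracy $\alpha$, the bound $R$ and sample sizes $n,N,M$. Set $\lambda=\alpha^2/R^2$ and $\mathcal C=\emptyset$.

1. From each $z\in\mathcal C$, run $N$ uniform random walks $z_0=z,z_1,\dots,z_{n-1}$. If they visit an uncovered pair, add one such pair to $\mathcal C$ and repeat Step 1.
2. At each visited pair $z$, draw $M$ fresh successors, and let $\hat P(\cdot|z)$ be their empirical distribution. Define
$$\Theta=\{\theta\in[-R,R]^d:\ f_\theta(z)\ge r(z)+\gamma\hat PV_\theta(z)-3\alpha\ \text{ for all visited }z\}.$$
If $\Theta$ is empty, return any policy.
3. For $z\in\mathcal C$ compute $y(z)=\min_{\theta\in\Theta}f_\theta(z)$. Set $\hat\theta=\Lambda^{-1}\sum_{z\in\mathcal C}\psi(z)y(z)$, and let $\hat\pi$ be a deterministic greedy policy for $f_{\hat\theta}$.
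4. Run $\hat\pi$ from $s_0$ for $n$ steps, $N$ times. If a visited state has an uncovered action, add one such pair to $\mathcal C$ and go to Step 1. Otherwise return $\hat\pi$.

With one auxiliary variable for each sampled successor, each minimization in Step 3 is a linear program of size polynomial in the number of queries.

### 4.3 Sample Complexity

**Theorem 4.2 (Upper bound).** *Let $\alpha,\delta\in(0,1)$, and let Assumption 3.1 hold with $\epsilon_{\rm FA}\le\alpha$. Set*
$$m=\lceil2d\log_2(2+2R^2/\alpha^2)\rceil,\qquad K=\lceil H\log(H/\alpha)\rceil.$$
*With the sample sizes (4) of Appendix A.3, Algorithm 1 makes*
$$\tilde O\big(A^h\,d^{9/2}H^5\alpha^{-4}\big)$$
*local access queries. With probability at least $1-\delta$, its output satisfies*
$$V^\star(s_0)-V^{\hat\pi}(s_0)\le43\,KH^2m\,\alpha.$$

The proof is in Appendix A.3. We note several consequences and one limitation.

- Taking $\alpha$ of order $\epsilon/(dH^3)$, up to logarithms, gives an $\epsilon$-optimal policy. The dependence on accuracy is $\epsilon^{-4}$ at every depth. Planning is polynomial whenever $A^h$ is polynomial, for instance with two actions and logarithmic depth.
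- The proof allows larger sample sizes. A single run therefore meets the guarantee if the assumption holds at *any* depth up to $h$.
- With a generative model, we can add uncovered pairs to $\mathcal C$ before making any query, until none remain. Step 4 is then unnecessary, and the same proof bounds $\|V^\star-V^{\hat\pi}\|_\infty$, the criterion used in [1].
- The misspecification $\epsilon_{\rm FA}$ is amplified by $\tilde O(dH^3)$. This is worse than the factor $O(\sqrt dH/(1-\gamma^h))$ in [1]. We have not optimized the polynomial factors.

## 5 Lower Bounds

Two features of Algorithm 1 might look avoidable: its exponential dependence on $h$, and its use of resets. One family of MDPs shows that both are necessary.

**Theorem 5.1 (Lower bounds).** *Let $A,h\ge2$ and $k\ge7000$ be integers with*
$$2000\,kh\le A^{h-1},\qquad300\,kh\le H,\qquad(72k)^3\le d.$$
*There is a family of MDPs with common, known states, rewards and features that satisfies Assumption 3.1 with $\epsilon_{\rm FA}=0$ and $R=H+\sqrt d$, and has the following property. Suppose an algorithm makes at most $N$ queries and, on every member, returns a $\frac1{20000}$-optimal policy with probability at least $0.9$. Then:*

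*(a) with a generative model, $N\ge\frac1{36}\min\{A^{h-1},e^{k/576}\}$;*

*(b) with online access, $N\ge\frac1{36}e^{k/576}$.*

Choosing $k=\max\{7000,\lceil576\log A^{h-1}\rceil\}$ in (a), and $k=\lfloor A^{h-1}/(2000h)\rfloor$ in (b), gives the following.

**Corollary 5.2.** *Let $A,h\ge2$, with $A^{h-1}$ larger than an absolute constant. At constant accuracy and under exact lookahead realizability:*

*(a) $\Omega(A^{h-1})$ generative model queries are necessary, already for $d=O(h^3\log^3A)$ and $H=O(h^2\log A)$.*

*(b) For $H=A^{h-1}$, $d=A^{3(h-1)}$ and $R=H+\sqrt d$, online access requires $\exp(\Omega(A^{h-1}/h))$ queries, whereas $A^{O(h)}$ local access queries suffice.*

Part (a) matches Theorem 4.2 up to a factor $A\cdot\mathrm{poly}(h,\log A)$. Part (b) gives an online lower bound of $e^{\Omega(A)}$ at depth two. With two actions, it is doubly exponential in the depth.

The proof, in Appendix B, starts from a hard problem in which $Q^\star$ is linear. We give each state a secret *key*. Playing $h-1$ key actions in a row ends the game and pays the optimal continuation value in expectation. Lookahead always finds this exit, so $Q_h^\pi=Q^\star$ for every $\pi$.

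A learner finds an exit by chance about once in $A^{h-1}$ queries, and the payment could reveal $Q^\star$. We therefore add *decoy* endings, which occur equally often and pay the opposite amount. Repeating a query distinguishes an exit from a decoy. An online learner almost never sees a state with a key twice, and for it the two kinds of payment cancel exactly.

## 6 Related Work

**Lookahead and tree search.** The closest work is [1], which introduced the assumption and analyzed it with a sparse sampling estimator in the style of [10]. Multilevel Monte Carlo reduces the cost of nested expectations at a fixed depth, with constants that depend on the depth [11]. Our algorithm has no nested expectations. Hiding a path in an $A$-ary tree is the standard lower bound device of [10].

**Linear realizability.** The core set and regression step come from work on $Q^\pi$-realizability [3, 4, 5]. Weisz, György and Szepesvári [6] follow a fixed default policy at states where the action has little effect. Our policy $\pi^\circ$ also uses a default, but at states selected by hitting probabilities, where the action may matter a great deal. Recent offline results under $Q^\pi$-realizability assume coverage of all policies [12]. Theorem 4.1 derives the coverage that we need. Lemma A.1 uses an elementary fact about the set of stationary value functions, whose geometry is studied in [13].

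The guessing game in Appendix B.1 adapts the constructions of [7, 8], from which we take repeated guesses, shrinking values and a quadratic score. A random threshold makes its moves binary. We use this game as a tool and prove the properties we need. The keys and decoys are the parts specific to lookahead.

**Linear programming.** Sampling Bellman inequalities goes back to de Farias and Van Roy [14], whose guarantee uses a sampling distribution that depends on an optimal policy. Shariff and Szepesvári [15] instead require all features to lie in the convex hull of those of a few core states. Under lookahead realizability, uniform random walks supply suitable constraints.

**The power of resets.** Wang, Wang and Kakade [16] separated online access from a generative model under $Q^\star$-realizability with a constant gap. They use exponentially many actions and random termination. Limited revisiting suffices under such a gap [17]. Mhammedi, Foster and Rakhlin [18] resample transitions at visited pairs, as in our Step 2, under a coverability assumption. Assumption 3.1 does not bound coverability, since any MDP with constant rewards satisfies it.

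## 7 Conclusion

Under lookahead realizability, planning with a simulator costs between $A^{h-1}$ and $A^h$ queries, up to a polynomial of fixed degree. The upper bound needs no tree search. Resets are needed, because the cost without them can be doubly exponential in $h$. Three questions remain open: whether the factor $A$ between the bounds can be removed uniformly in $h$, whether the misspecification factor of [1] is attainable at our query cost, and whether online learning is polynomial when both $A$ and $h\ge2$ are fixed.

## Appendix A. Proofs for Section 4: Planning without Tree Search

### A.1 Auxiliary Lemmas

For $D\subseteq\mathcal S$, let $\mathcal T_DV$ equal $\mathcal T^uV$ on $D$ and $\mathcal TV$ outside $D$. This is a monotone $\gamma$-contraction, and $\mathcal T_{\mathcal S}=\mathcal T^u$.

**Lemma A.1.** *If $U\le\mathcal TU$, the equation $V=\max\{\mathcal TU,\mathcal T_DV\}$ has a unique solution. It satisfies $\mathcal T^uV\le\mathcal T_DV\le V\le\mathcal TV$ and is the value function of a policy in $\Pi$.*

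*Proof.* The right side is a contraction in $V$, so the solution exists and is unique. The first two inequalities are immediate. Since $V\ge\mathcal TU\ge U$, we have $\mathcal TV\ge\mathcal TU$. Also $\mathcal TV\ge\mathcal T_DV$, so $\mathcal TV\ge V$. Thus $V(s)$ lies between $\mathcal T^uV(s)$ and $\mathcal TV(s)$ at each state. A statewise mixture $\pi$ of $u$ and a greedy policy therefore satisfies $\mathcal T^\pi V=V$, which gives $V=V^\pi$. ∎

**Lemma A.2.** *Let $\varphi:\mathcal S\to[0,H]$, $b\ge0$ and $\pi\in\Pi$. Define $\Phi=H$ on $B$ and $\Phi=b+\gamma P\varphi$ outside $B$. If $\varphi\le M^\pi\Phi$, then $\Phi\le Hb+H\chi_B^\pi$.*

*Proof.* Outside $B$ we have $\Phi\le b+\gamma PM^\pi\Phi$. Iterating up to time $\tau_B$ gives $\Phi(z)\le\mathbb E_z^\pi[\sum_{t<\tau_B}\gamma^tb+\gamma^{\tau_B}H]$. ∎

### A.2 Proof of Theorem 4.1

Condition 2 implies $\mathcal C\cap B=\emptyset$. Define
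$$D=\{s:\max_a\chi_B^u(s,a)>\eta\},\qquad\tau_D=\min\{t\ge1:s_t\in D\}.$$
Call a policy in $\Pi$ *cautious* if it is uniform on $D$.

**Step 1: $D$ is rarely reached.** At time $\tau_D$, the uniform walk chooses an action with $\chi_B^u>\eta$ with probability at least $1/A$. The strong Markov property gives $\chi_B^u(z)\ge\frac\eta A\mathbb E_z^u[\gamma^{\tau_D}]$.

Now start from $z\in\mathcal C$, act arbitrarily at times $1,\dots,h-1$, and act uniformly afterwards. The law of this trajectory has density at most $A^{h-1}$ with respect to the uniform walk. By condition 2, it satisfies
$$\mathbb E[\gamma^{\tau_D}]\le A^{h-1}\cdot\frac A\eta\cdot\frac{\eta^2}{\Gamma A^h}=\frac\eta\Gamma.\tag{1}$$

**Step 2: cautious policies avoid $B$.** Let $\pi$ be cautious and $z\in\mathcal C$. On the event $\tau_B<\infty$, consider the last time $t\le\tau_B$ at which $t=0$ or $s_t\notin D$. In both cases $\chi_B^u(z_t)\le\eta$. The states $s_{t+1},\dots,s_{\tau_B}$ lie in $D$, so this part of the path has the same conditional probability under $\pi$ as under $u$. Each value of $t$ therefore contributes at most $\gamma^t\eta$ to $\mathbb E_z^\pi[\gamma^{\tau_B}]$. Summing over $t$,
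$$\chi_B^\pi(z)\le H\eta.\tag{2}$$

**Step 3: restoring control.** Let $V_0$ be the fixed point of $\mathcal T_D$. It is the value function of a cautious policy $\pi^\circ$, so (2) proves the first claim. Also $V_0\le\mathcal TV_0$. Using Lemma A.1, define recursively
$$V_{i+1}=\max\{\mathcal TV_i,\mathcal T_DV_{i+1}\}.$$
Every $V_i$ is the value function of a policy in $\Pi$ and satisfies $\mathcal T^uV_i\le\mathcal T_DV_i\le V_i\le\mathcal TV_i$. In particular, $\mathcal TV_i=V_i$ outside $D$.

Moreover, $V_K\ge\mathcal T^KV_0\ge V^\star-\gamma^KH$. It therefore suffices to prove, for each $i$, that
$$JV_{i+1}(z)\le JV_i(z)+H(3H\eta+e)\qquad\text{for all }z\in\mathcal C.\tag{3}$$

**Step 4: two close lookahead values.** Fix $i$. By Lemma A.1, the solution of $W=\max\{\mathcal TV_i,\mathcal T^uW\}$ is the value function of a policy in $\Pi$. Hence condition 1 applies to
$$G=J\mathcal T^{h-1}V_i,\qquad G'=J\mathcal T^{h-1}W.$$
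Monotonicity gives $JV_i\le G\le G'$.

Let $E_j=\mathcal T^jW-V_i$, which takes values in $[0,H]$. For $j\ge1$, let $\pi_j$ be greedy for $\mathcal T^{j-1}W$. Outside $D$, the relations $\mathcal T^uV_i\le V_i=\mathcal TV_i$ give
$$E_0=\max\{0,\mathcal T^uW-V_i\}\le\gamma P^uE_0,\qquad E_j\le\gamma P^{\pi_j}E_{j-1}\quad(j\ge1).$$
Start from $z\in\mathcal C$, follow $\pi_{h-1},\dots,\pi_1$, and then follow $u$. Iterating these inequalities up to time $\tau_D$ and using (1), we obtain
$$G'(z)-JV_i(z)=\gamma PE_{h-1}(z)\le H\,\mathbb E[\gamma^{\tau_D}]\le H\eta/\Gamma.$$
Condition 1 now gives $G'\le G+b$ outside $B$, where $b=H\eta+e$.

Put $Y=\mathcal T^hV_i=\max_aG(\cdot,a)$. Since $W\ge\mathcal TV_i$, we have $JY\le G'$. Consequently
$$JY(s,a)\le Y(s)+b\quad\text{for }(s,a)\notin B,\qquad JY\le JV_i+H\eta\quad\text{on }\mathcal C.$$

**Step 5: proof of (3).** Let $\varphi=(V_{i+1}-Y)_+$, and define $\Phi$ as in Lemma A.2. Choose a cautious $\pi$ with $\mathcal T^\pi V_{i+1}=\mathcal T_DV_{i+1}$.

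Step 4 gives $JV_{i+1}(s,a)-Y(s)\le\Phi(s,a)$ outside $B$, and this inequality is trivial on $B$. If $\varphi(s)>0$, then $V_{i+1}(s)>Y(s)\ge\mathcal TV_i(s)$, so $V_{i+1}(s)=M^\pi JV_{i+1}(s)$. Hence $\varphi\le M^\pi\Phi$ at these states. The same holds at the other states because $\Phi\ge0$.

By Lemma A.2 and (2), every $z\in\mathcal C$ satisfies
$$JV_{i+1}(z)\le JY(z)+\Phi(z)\le JV_i(z)+H\eta+H(H\eta+e)+H^2\eta.$$
This implies (3). Summing over $i<K$ completes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $\mathcal N$ be a Euclidean $\alpha$-net of $[-R,R]^d$ with $|\mathcal N|\le(2+R\sqrt d/\alpha)^d$. Set $\zeta=\alpha^2/(H^2\sqrt mA^h)$, and take the smallest integers satisfying
$$n\ge H\log\frac2\zeta,\qquad N\ge\frac2\zeta\log\frac{4(m+1)^2|\mathcal N|}\delta,\qquad M\ge\frac{H^2}{\alpha^2}\log\frac{8(m+1)^2Nn|\mathcal N|}\delta.\tag{4}$$

**Number of queries.** Adding an uncovered pair at least doubles $\det\Lambda$. After $j$ additions, the trace bound gives $2^j\le(1+j/(d\lambda))^d$. With $x=j/d$, this implies
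$$2^x\le(1+x)(1+1/\lambda)\le2^{x/2}(2+2/\lambda),$$
so $j\le m$. Call the work done with one core set a *pass*. There are at most $m+1$ passes, and each makes at most $(m+1)Nn(M+1)$ queries. This gives the stated bound.

**A good event.** Condition on the start of a pass. For $\theta'\in\mathcal N$, let $\bar V_{\theta'}=\min\{H,V_{\theta'}\}$ and
$$B(\theta')=\{z:\ z\text{ is uncovered, or }f_{\theta'}(z)<J\bar V_{\theta'}(z)-6\alpha\}.$$
Let $B_0$ be the set of pairs whose state has an uncovered action. Consider the following events, whenever the relevant step is executed.

- **(E1)** For all $z\in\mathcal C$ and $\theta'\in\mathcal N$ with $\chi^u_{B(\theta')}(z)>\zeta$, some walk from $z$ visits $B(\theta')$.
- **(E2)** At every visited pair, $|\hat PV-PV|\le\alpha$ for $V=V^\star$ and for all $V=\bar V_{\theta'}$ with $\theta'\in\mathcal N$.
- **(E3)** If $\chi^{\hat\pi}_{B_0}(s_0,\hat\pi(s_0))>\zeta$, some trajectory in Step 4 visits $B_0$.

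Since $\gamma^n\le\zeta/2$, a set with discounted hitting probability above $\zeta$ is visited before time $n$ with probability at least $\zeta/2$. Thus (E1) or (E3) fails with probability at most $(m|\mathcal N|+1)e^{-N\zeta/2}\le\delta/(4(m+1))$. By Hoeffding's inequality, (E2) fails with probability at most $4mNn|\mathcal N|e^{-2M\alpha^2/H^2}\le\delta/(2(m+1))$.

With probability at least $1-\delta$, all these events hold in every pass. We assume this and consider the last pass.

**The set $\Theta$ is nonempty.** Assumption 3.1 gives $\theta^\star$ with $\|\theta^\star\|_2\le R$ and $\|f_{\theta^\star}-Q^\star\|_\infty\le\alpha$. Then $V_{\theta^\star}\le V^\star+\alpha$. At each visited pair, (E2) gives
$$f_{\theta^\star}\ge r+\gamma\hat PV^\star-2\alpha\ge r+\gamma\hat PV_{\theta^\star}-3\alpha.$$
Hence $\theta^\star\in\Theta$.

**Every feasible function nearly dominates $Q^\star$ on $\mathcal C$.** Let $\theta\in\Theta$, choose $\theta'\in\mathcal N$ within distance $\alpha$ of it, and put $B=B(\theta')$. Every pair visited by the walks is covered and satisfies
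$$f_{\theta'}\ge r+\gamma\hat PV_\theta-4\alpha\ge r+\gamma\hat P\bar V_{\theta'}-5\alpha\ge J\bar V_{\theta'}-6\alpha.$$
No walk visits $B$, so (E1) gives $\chi_B^u\le\zeta$ on $\mathcal C$.

For covered $z$ and any $x\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$|f_x(z)|\le\|x\|_\Lambda\le\sqrt m\max_{\mathcal C}|f_x|+\sqrt\lambda\|x\|_2,\tag{5}$$
where $\|x\|_\Lambda^2=x^\top\Lambda x$ and an empty maximum is zero. Apply (5) to the difference of the weights of two lookahead values. This difference has norm at most $2R$ and approximation error at most $2\alpha$. Condition 1 of Theorem 4.1 follows with $\Gamma=\sqrt m$ and $e=6\sqrt m\alpha$. Condition 2 holds with $\eta=\alpha/H$. We obtain a policy $\pi^\circ$ such that, on $\mathcal C$,
$$\chi_B^{\pi^\circ}\le\alpha,\qquad Q^\star-Q^{\pi^\circ}\le9KH\sqrt m\,\alpha+\alpha.$$

Let $\varphi=(V^{\pi^\circ}-\bar V_{\theta'})_+$ and $b=6\alpha$, and define $\Phi$ as in Lemma A.2. Since $J\bar V_{\theta'}\le H$, every $(s,a)\notin B$ satisfies
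$$\bar V_{\theta'}(s)\ge\min\{H,f_{\theta'}(s,a)\}\ge J\bar V_{\theta'}(s,a)-6\alpha.$$
Thus $Q^{\pi^\circ}(s,a)-\bar V_{\theta'}(s)\le\Phi(s,a)$ at all pairs, and so $\varphi\le M^{\pi^\circ}\Phi$. On $\mathcal C$, which is disjoint from $B$, Lemma A.2 gives $Q^{\pi^\circ}-f_{\theta'}\le\Phi\le7H\alpha$. Combining these bounds,
$$f_\theta\ge Q^\star-18KH\sqrt m\,\alpha\qquad\text{on }\mathcal C.$$

**The output is near-optimal.** Since $\theta^\star\in\Theta$, it follows that $|y-f_{\theta^\star}|\le19KH\sqrt m\alpha$ on $\mathcal C$. Let $\Psi_{\mathcal C}$ be the matrix whose rows are the features of the core pairs. We have
$$\hat\theta-\theta^\star=\Lambda^{-1}\big(\Psi_{\mathcal C}^\top(y-\Psi_{\mathcal C}\theta^\star)-\lambda\theta^\star\big),\qquad\Psi_{\mathcal C}\Lambda^{-1}\Psi_{\mathcal C}^\top\preceq I.$$
Therefore
$$\|\hat\theta-\theta^\star\|_\Lambda\le\|y-\Psi_{\mathcal C}\theta^\star\|_2+\sqrt\lambda R\le19KHm\alpha+\alpha.$$
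By (5), $|f_{\hat\theta}-Q^\star|\le21KHm\alpha$ at covered pairs. At a state whose actions are all covered, this gives $V^\star(s)-Q^\star(s,\hat\pi(s))\le42KHm\alpha$.

Apply Lemma A.2 to $\hat\pi$ and $B_0$, with $\varphi=V^\star-V^{\hat\pi}$ and $b=42KHm\alpha$. Step 4 found no uncovered action, so (E3) yields
$$V^\star(s_0)-V^{\hat\pi}(s_0)\le42KH^2m\alpha+H\zeta\le43KH^2m\alpha.\qquad∎$$

## Appendix B. Proofs for Section 5: Lower Bounds

Set
$$\ell=h-1,\qquad p=72k,\qquad L=(p+1)\ell,\qquad q=\frac1{\lfloor A/2\rfloor A^{\ell-1}}\le\frac3{A^\ell}.$$
The hypotheses of Theorem 5.1 imply $1-\gamma\le1/(4L)$ and $2q\le1/(4L)$.

### B.1 A Guessing Game

The game has a secret $\omega\in\{\pm1\}^p$ and $k$ rounds. At each node the player chooses a sign. Each choice has a known reward $\rho$ and a *continuation value* $X$, which is a known polynomial in $\omega$ of degree at most three. Let
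$$g(y)=\tfrac12(y+k)(y+k+1),\qquad c_1=\frac1{48p}.$$

- **Root.** Choosing $x\in\{\pm1\}$ has $\rho=0$ and $X=c_1(2p+x\langle\mathbf 1,\omega\rangle)$. It starts round 1 with parameters $(c,v)=(c_1,x\mathbf 1)$.

- **Guess nodes.** In a round with parameters $(c,v)$, the player chooses $w_1,\dots,w_p$ in turn. Choosing $w_j$ has $\rho=0$ and
$$X=c\,\big(2p+\langle v,\tilde w\rangle\big)\frac{g(\langle\tilde w,\omega\rangle)}{g(p)},\qquad\tilde w=(w_1,\dots,w_j,\omega_{j+1},\dots,\omega_p).$$
This choice is *exceptional* if $|\sum_{i\le j}w_i\omega_i|>k$.

- **Test nodes.** After $w_p$ is chosen, a threshold $U$ is drawn uniformly from $\{-k,\dots,k\}$ and shown to the player. Let
$$c'=c\,(2p+\langle v,w\rangle)\frac{2k+1}{g(p)}.$$
Choosing $-1$ is *final* and has $\rho=X=0$. Choosing $+1$ has $\rho=-c'(2p+U)$ and $X=c'(2p+\langle w,\omega\rangle)$. This choice is final in round $k$. Otherwise it starts the next round with parameters $(c',w)$.

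Let $F(\nu)$ be the maximum of $\rho+X$ over the choices at node $\nu$.

**Lemma B.1.** *If a choice is neither final nor exceptional, then $X=\mathbb E[F(\nu')]$, where $\nu'$ is the next node. In round $i$, with the root counted in round 1, we have $|\rho|,|X|\le4^{-i-1}$.*

*Proof.* Consider the $j$-th guess node of a round, and suppose $\sum_{i<j}w_i\omega_i\ge-k$. We claim that $w_j=\omega_j$ maximizes $X$. For this choice put $y=\langle\tilde w,\omega\rangle$, $n=y+k$ and $b=2p+\langle v,\tilde w\rangle$. Then $1\le n\le2p$ and $b\ge p\ge n/2$. The other choice replaces $y$ by $y-2$ and increases $b$ by at most 2. Since $g\ge0$ on the integers, the claim follows from
$$b\,\big(g(y)-g(y-2)\big)=b(2n-1)\ge n^2-\tfrac n2\ge(n-1)(n-2)=2g(y-2).$$

Choosing $w_j=\omega_j$ leaves $\tilde w$ unchanged, which proves the identity between consecutive guess nodes. At the first guess node, the claim gives $F=c(2p+\langle v,\omega\rangle)$. This proves the identity at the root and at test nodes.

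For the last guess of a round, let $y=\langle w,\omega\rangle$, so that $|y|\le k$. The next node has $F=c'(y-U)_+$, whose mean is $c'g(y)/(2k+1)=X$.

Finally, $0\le g(y)\le g(p)$ for integers $|y|\le p$, and $0<c'\le18kc/p=c/4$. In round $i$ this gives $|\rho|,|X|\le3pc_14^{1-i}=4^{-i-1}$. ∎

We now insert $\ell-1$ *idle* steps after each non-final choice, and draw the next node at the end of these steps. All choices at an idle step have $\rho=0$. They inherit $X$, the round, and the property of being exceptional from the preceding choice. Lemma B.1 remains true. The non-idle steps occur at times divisible by $\ell$, and round $i$ ends before time $(i+1)L$.

### B.2 Keys, Exits and Decoys

**States and actions.** Assign signs to the actions, and partition them into $\lfloor A/2\rfloor$ groups that each contain both signs. An action makes the choice given by its sign.

The initial state $s_0$ is the root. The first transition also draws a uniform *tag* from a set of size $4^k$. A state at depth $t\ge1$ consists of the tag and the full history of nodes and actions up to the current node. We include all histories allowed by the game, whether or not they contain exceptional choices. The state space therefore does not depend on $\omega$.

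There are three further states $\oplus,\ominus,\bot$, with rewards $1,0,\frac12$. All three lead to $\bot$.

**Keys.** Each state at depth $t\ge1$ has a *key*. This is one of the groups if $\ell$ divides $t$, and a single action otherwise. A pair at depth $t\ge\ell$ is *open* if each of the actions at times $t-\ell+1,\dots,t$ lies in the key of the state where it was played. A member of our family is specified by $\omega$ and all the keys.

Let $I_1,I_2,\dots$ be independent Bernoulli variables, with mean $1/\lfloor A/2\rfloor$ at indices divisible by $\ell$ and mean $1/A$ otherwise. Let $O_t=\{I_{t-\ell+1}=\dots=I_t=1\}$ for $t\ge\ell$, and $O_t=\emptyset$ for $t<\ell$. Define
$$q_t=\Pr\big(O_t\ \big|\ \text{no }O_{t'}\text{ with }t'<t\text{ occurs}\big).$$
The conditioning event has positive probability because $q<1$. Harris's inequality [19] states that an increasing and a decreasing event of independent variables are nonpositively correlated. Hence $q_t\le\Pr(O_t)\le q$.

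**Rewards and transitions.** Set
$$\kappa_0=1,\qquad\kappa_{t+1}=\frac{\kappa_t}{\gamma(1-2q_t)},\qquad\beta_t=\frac{q_t}{1-q_t}.$$
Since $\gamma(1-2q_t)\ge1-1/(2L)$, the sequence $\kappa_t$ at most doubles over $L$ steps. By Lemma B.1, in round $i$,
$$\kappa_t|\rho|,\ \kappa_t|X|\le2^{-i-1}\le\tfrac14.\tag{6}$$

To *pay* $\xi$ means to move to $\oplus$ with probability $\frac12+\xi/\gamma$, and to $\ominus$ otherwise. A pair at depth $t$ has reward $\frac12+\kappa_t\rho$. With $\xi=\kappa_tX$, its transition is as follows.

- If the pair is final, exceptional or open, pay $\xi$.
- Otherwise, pay $-\xi$ with probability $\beta_t$, and continue the game with probability $1-\beta_t$.

By (6) and $\gamma\ge\frac12$, the rewards and probabilities lie in $[0,1]$.

**Lemma B.2.** *In every member of the family, $Q^\star=H/2+\kappa_t(\rho+X)$ at pairs of depth $t$, and $Q_h^\pi=Q^\star$ for all $\pi\in\Pi$.*

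*Proof.* Subtract $\frac12$ from all rewards, which subtracts $H/2$ from all values. The states $\oplus,\ominus,\bot$ then have values $\frac12,-\frac12,0$ under every policy, so paying $\xi$ has discounted value $\xi$.

The function $\kappa_t(\rho+X)$ thus satisfies the Bellman optimality equation at final, exceptional and open pairs. At any other pair, Lemma B.1 shows that its discounted continuation value is
$$-\beta_t\xi+(1-\beta_t)\gamma\kappa_{t+1}X=\frac{-q_t\xi+\xi}{1-q_t}=\xi.$$
The equation holds there too, which identifies $Q^\star$.

Every key contains an optimal action. Start at any state of depth at least one, and play optimal key actions. Within $\ell$ steps the process enters $\{\oplus,\ominus,\bot\}$, because the $\ell$-th pair is open if the game lasts that long. On this set $V^\pi=V^\star$. Hence $\mathcal T^\ell V^\pi\ge V^\star$ at every state other than $s_0$, and the reverse inequality always holds. No transition leads to $s_0$, so $Q_h^\pi=J\mathcal T^\ell V^\pi=Q^\star$. ∎

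**Features.** At each pair, expand $Q^\star-H/2$ in the multilinear monomials of $\omega$ of degree at most three. The coefficients do not depend on $\omega$ or on the keys. By (6) and Parseval's identity, they have Euclidean norm at most $\frac12$.

Let $\psi$ consist of the constant $\frac12$ followed by these coefficients. This takes at most $p^3\le d$ coordinates, and we pad with zeros. The weight vector consisting of $H$ followed by the monomials represents $Q^\star$, and has norm at most $H+\sqrt d$. Assumption 3.1 therefore holds with $\epsilon_{\rm FA}=0$.

### B.3 Proof of Theorem 5.1

**Reduction to testing.** Draw a uniform sign $\sigma$. Given $\sigma$, draw the coordinates of $\omega$ independently with mean $\sigma k/(2p)$. Draw all keys independently and uniformly. For either value of $\sigma$ and each fixed pair $z$, Hoeffding's inequality gives
$$\Pr(z\text{ is exceptional})\le2e^{-k/576},\qquad\Pr\big(\sigma\langle\mathbf 1,\omega\rangle<k/4\big)\le e^{-k/2304}\le\tfrac1{15}.\tag{7}$$

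If $\sigma\langle\mathbf 1,\omega\rangle\ge k/4$, every action of sign $-\sigma$ at $s_0$ is suboptimal by at least $c_1k/2=1/6912$. A $\frac1{20000}$-optimal policy must then give these actions total probability less than $\frac12$. The algorithm's output therefore determines $\sigma$ with probability at least $0.9-\frac1{15}=\frac56$.

Let $\mathcal L_\sigma$ be the law of the transcript and output given $\sigma$. The total variation distance between $\mathcal L_+$ and $\mathcal L_-$ is at least $\frac23$. So for any reference law $\mathcal L^0$,
$$\max_\sigma\mathrm{TV}(\mathcal L_\sigma,\mathcal L^0)\ge\tfrac13.\tag{8}$$

**The reference kernel.** Let $P^0$ pay zero at final pairs. At every other pair of depth $t$, let it pay zero with probability $2q_t$ and otherwise continue the game. At $\oplus,\ominus,\bot$ it agrees with $P$. This kernel does not depend on $\omega$ or on the keys. Let $\mathcal L^0$ be the law obtained by running the algorithm on $P^0$ for at most $N$ queries.

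For any kernel $P'$, couple the runs on $P'$ and $P^0$ until their first different answer. This bounds the distance between their laws by
$$\mathbb E^0\sum_{i\le N}\mathrm{TV}\big(P'(\cdot|z_i),P^0(\cdot|z_i)\big),\tag{9}$$
where $z_i$ is the $i$-th query in the run on $P^0$. These queries are independent of $\omega$ and the keys. We may therefore average (9) over the instance one fixed pair at a time.

**Proof of (a).** At a final pair, the distance between $P$ and $P^0$ is at most $2^{-k}$, by (6). At a pair that is not final, exceptional or open, both kernels continue the game with probability at least $1-2q$. Their distance there is at most $2q$. A fixed pair is open with probability at most $q$. Combining these bounds with (7), (8) and (9),
$$\tfrac13\le N\big(3q+3e^{-k/576}\big).$$
Since $q\le3/A^{h-1}$, this proves (a).

**Proof of (b).** Call each query at $s_0$ the start of an episode. Modify the experiment by drawing all keys afresh in every episode. States with different tags have independent keys, so the original and modified experiments can be coupled until a tag repeats. A repetition has probability at most $N^24^{-k}$.

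In the modified experiment, fix $\omega$ and a possible transcript that ends with the choice of a pair $z$ at depth $t$. Consider the history of the current episode. Under the prior on keys, the indicators that its actions lie in the corresponding keys are distributed as $I_1,\dots,I_t$. Given the keys of this episode, the probability of the transcript is a product of two factors. One does not depend on these keys. The other is the indicator that no earlier pair of the episode is open. By Bayes' rule, $z$ is open with conditional probability exactly $q_t$.

Suppose $z$ is neither final nor exceptional. Then the next state is $\oplus$ with conditional probability
$$q_t\Big(\frac12+\frac\xi\gamma\Big)+(1-q_t)\beta_t\Big(\frac12-\frac\xi\gamma\Big)=q_t.$$
The same computation applies to $\ominus$, and the game continues with probability $1-2q_t$. This is exactly $P^0(\cdot|z)$.

At final and exceptional pairs, the transition does not depend on the keys. Given $\omega$, the modified experiment is therefore an interaction with a fixed kernel that differs from $P^0$ only at these pairs. Applying (9) to this kernel, and using (6), (7) and (8), we obtain
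$$\tfrac13\le N^24^{-k}+3Ne^{-k/576}.$$
This is impossible if $N<e^{k/576}/36$, which proves (b). ∎
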